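# Distributed Optimization With Different Constraint Sets: A Sharp Superlinear Exponent for Almost Every Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents on a strongly connected digraph minimize a sum of smooth convex costs over the intersection of different compact convex sets. Each agent evaluates one projection and one gradient per iteration. We perturb the problem by translating each local problem and adding a linear term to its cost. For every $\theta<1/2$, we give a randomized algorithm, based on exact network-wide sums, whose error after $T$ iterations is eventually at most $T^{-\theta T}$ for almost every feasible perturbation. Neither regularity of the sets nor strong convexity is required. Under Gaussian perturbations and a bound on the primal-dual solution, this rate starts after polynomially many iterations with high probability. A counterexample with two agents in $\mathbb R^3$ shows that no algorithm can guarantee an exponent $\theta>1/2$.**

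***Index Terms*—Different constraint sets, distributed optimization, lower bounds, superlinear convergence, unbalanced graphs.**

## I. Introduction

Distributed optimization with local set constraints has been studied intensively since the projected consensus method of [2]. Without constraints, gradient tracking converges linearly on smooth strongly convex problems, also over unbalanced graphs [3], [4]. A nonsmooth term shared by all agents preserves linear convergence over undirected graphs [5].

Different local sets are harder. Cheng, Liang, Fan, and Hong [1] showed that adding projections to gradient tracking with a constant step-size gives an incorrect method. With decreasing step-sizes and epochs, they obtained a squared error $O(1/T)$. For different nonsmooth terms, a dimension-independent linear rate is impossible in the worst case [5]. Proximal-Tracking [6] is exact with a constant step-size on undirected graphs, and it converges linearly under strong convexity and calmness [7].

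Superlinear rates are available under more structure, such as semismoothness [8] or differentiability conditions at the solution [9], together with a nondegeneracy condition. However, a projection onto a convex set need not even be directionally differentiable [10].

Another approach is to discard exceptional instances. Monotone maps are differentiable almost everywhere [11], so the condition in [12] for linear convergence of the proximal point method is generic. Nearly linear convergence holds for generic semialgebraic problems [13]. Polynomial smoothed complexity, in the sense of [14], is known for first-order methods on matrix games [15]. Differentiability at the solution also makes Newton-type steps plausible, but it gives no rate for them and no bound on when they begin to work.

In this article, we determine the best convergence exponent for arbitrary compact convex sets outside a null set of perturbations. The contributions are as follows.

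1) We construct sets on which no randomized algorithm attains the error $T^{-\theta T}$ with $\theta>1/2$, for almost every small perturbation. This holds even with known quadratic costs and unlimited communication.
2) For every $\theta<1/2$, we design an epoch scheme that attains $T^{-\theta T}$ for almost every feasible perturbation. It uses exact network-wide sums. The exponent is independent of the sets, the costs, the dimension, and the number of agents.
3) Under Gaussian perturbations, we prove that with high probability this rate starts after a time polynomial in the dimension, the number of agents, the inverse noise level, and the size of the primal-dual solution.

Rates of the form $(C/T)^{T/2}$ are known for quasi-Newton methods on functions with regular Hessians [16]. Here the mechanism is different: near a typical solution, a projection is almost affine at most scales. This principle is due to Dorronsoro [17], and its heat-flow treatment appears in [18]. We prove a version under the law of the random solution, with polynomial constants.

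Section II formulates the problem. Section III contains the counterexample, the algorithms, and the theorems. Section IV gives an example, and Section V concludes. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notations

There are $n\ge2$ agents, the decision variable lies in $\mathbb R^m$, and $N=nm$. We write $z=\mathrm{col}\{z_i\}_{i=1}^n\in\mathbb R^N$. The orthogonal projector $\Pi$ replaces every block of $z$ by the average of the blocks. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $e_l$ is a coordinate vector. $P_{\mathcal X}$ is the projection onto $\mathcal X$.

Each occurrence of $\xi$ in an algorithm is a fresh standard Gaussian vector in $\mathbb R^N$. The letter $C$ denotes absolute constants that may change between occurrences.

A map $R$ is *firmly nonexpansive* if $\langle R(z)-R(z'),z-z'\rangle\ge\|R(z)-R(z')\|^2$ for all $z,z'$. Then $R$ and $I-R$ are 1-Lipschitz.

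### B. Graph Theory

*Assumption 1:* The communication digraph is fixed and strongly connected, with diameter $D$.

We fix a root and shortest-path trees into and out of it. Partial sums travel along the first tree, and the total is broadcast along the second. Thus all agents learn a sum of local vectors in at most $2D$ rounds. This *network sum* does not require a balanced graph. Arithmetic and messages are exact.

### C. Problem Formulation

*Assumption 2:* Each $\mathcal X_i\subset\mathbb R^m$ is nonempty, compact, and convex.

*Assumption 3:* Each $f_i:\mathbb R^m\to\mathbb R$ is convex with an $L$-Lipschitz gradient.

For a perturbation $(u,c)\in\mathbb R^N\times\mathbb R^N$, consider

$$\min_x\ \sum_{i=1}^nF_i(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^n(\mathcal X_i+u_i),\qquad F_i(x)=f_i(x-u_i)-\langle c_i,x\rangle. \tag{1}$$

The case $u=c=0$ is the problem of [1]. A *KKT pair* $(x^*,\lambda)$ consists of a feasible $x^*$ and normal vectors $\lambda_i$ to $\mathcal X_i+u_i$ at $x^*$ such that $\sum_i(\nabla F_i(x^*)+\lambda_i)=0$. Problem (1) is *$\rho$-bounded* if $\|u\|\le\rho$ and some KKT pair satisfies $\|\mathrm{col}\{x^*+\lambda_i/L\}\|\le\rho$.

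In one *iteration*, the agents simultaneously evaluate one local projection each, at points determined by earlier iterations and a random seed. Each agent may also evaluate one local gradient. Algorithms are measurable and access the sets only through these projections. Agent $i$'s output after $T$ iterations is $x_i(T)$.

## III. Algorithm Design and Convergence

We first establish a limit on all algorithms, and then design a method that approaches it.

### A. Counterexample

Call $I=[l4^{-k},(l+1)4^{-k}]$, with $l\in\mathbb Z$ and $k\ge1$, an interval of level $k$. Let $\chi_I$ equal $1$ on its outer quarters, $-1$ on its inner quarters, and $0$ elsewhere. This pattern goes back to Kahane [20]. Given coefficients $\varepsilon_I\in[-1,1]$, define

$$\varrho=\prod_{k\ge1}\Big(1+a_k\sum_{I\text{ of level }k}\varepsilon_I\chi_I\Big),\qquad a_k=\frac1{2\sqrt k\,\ln(k+2)}. \tag{2}$$

Since $\sum a_k^2<\infty$, the product converges almost everywhere to a positive, locally integrable function (Appendix B). Let $\gamma$ be the convex function with $\gamma''=\varrho$ and $\gamma(0)=\gamma'(0)=0$.

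Take four such functions $\gamma_{10},\gamma_{11},\gamma_{20},\gamma_{21}$, each with its own coefficients. For $i=1,2$, set

$$\begin{aligned}
g_i(s)&=\gamma_{i0}(s)+\gamma_{i1}(s-1/3),\\
\mathcal X_i&=\{(s,y_1,y_2)\in[-1,1]\times[-6,6]^2:\ y_i\ge g_i(s)\},\\
f_i(x)&=\tfrac12\|x-(0,-1,-1)\|^2 .
\end{aligned}\tag{3}$$

Both sets contain the unit ball centered at $(0,4,4)$. Hence these problems also satisfy the interior and strong convexity assumptions of [1].

**Theorem 1:** Consider any randomized algorithm, which may know $u$, $c$, and the costs and may communicate without limit. There is a choice of coefficients in (3) such that, for almost every $(u,c)$ with $\|u_i\|,\|c_i\|\le1/100$, the solution $x^*$ of (1) satisfies

$$\liminf_{T\to\infty}\frac{\ln\|x_1(T)-x^*\|}{T\ln T}\ge-\frac12\quad\text{almost surely}.$$

### B. Distributed Iteration With Projection

Agent $i$ holds $z_i\in\mathbb R^m$ and computes

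$$p_i(z_i)=P_{\mathcal X_i+u_i}(z_i),\qquad q_i(z_i)=2p_i(z_i)-z_i-\tfrac1L\nabla F_i(p_i(z_i)).$$

One network sum then gives each agent its block of

$$R(z)=\tfrac12\big(p(z)-\Pi q(z)\big). \tag{4}$$

This is half the residual of Davis–Yin splitting [19]. Its zeros correspond to KKT pairs (Lemma 1). The associated iteration will serve as a safeguard.

> **Algorithm 1: Projected Residual Iteration.**
>
> **Input:** $w\in\mathbb R^N$ and a tolerance $\epsilon>0$.
>
> **while** $\|R(w)\|>\epsilon$ **do** $w\leftarrow w-R(w)$.
>
> **return** $w$.

### C. Projection Method With Epoch Scheme

Fix $\theta\in[1/4,1/2)$ and define, for $j\ge0$,

$$h_j=4^{-j}(j!)^{-\theta},\qquad \eta_j=h_{j+1}/h_j=\tfrac14(j+1)^{-\theta}.$$

Each epoch builds one linear model of $R$ and uses it until a test fails. Safeguarding Newton-type steps by an averaged iteration is an idea also used in [9].

> **Algorithm 2: Randomized Projection Method With Epochs.**
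>
> **Input:** $\theta$, $w=0$, and level $j=1$.
>
> 1. Replace $w$ by the output of Algorithm 1 with tolerance $h_{j+1}$.
> 2. Draw the probe $z=w+\sqrt N h_j\xi$, and draw $\tau$ uniformly from $(0,\eta_j^2)$. Define $B$ by
> $$Be_l=\frac{R(z+h_je_l)-R(z)}{h_j}+\tau e_l,\qquad l=1,\dots,N.$$
> 3. Draw the probe $z\leftarrow z-B^{-1}R(z)+\sqrt N h_{j+1}\xi$, evaluate $R(z)$, and set $j\leftarrow j+1$.
> 4. If $\|R(z)\|\le h_{j-1}$ and $\|z-w\|\le h_{j-2}$, set $w\leftarrow z$ and go to step 3. Otherwise, start a new epoch at step 1.
>
> **Output at any time:** $x_i(T)=p_i(w_i)$, for the latest $w$ at which $R$ was evaluated.

The matrix $B$ is never assembled. In $m$ iterations, agent $i$ obtains the $m\times m$ difference matrices $B_i^p,B_i^q$ of $p_i,q_i$. The root broadcasts $\tau$. With $M_i=(B_i^p+2\tau I)^{-1}$, the solution of $Bs=r$ is

$$s_i=M_i(2r_i+v),\qquad\Big(nI-\sum_kB_k^qM_k\Big)v=2\sum_kB_k^qM_kr_k .$$

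All inverses exist almost surely, because only finitely many values of $\tau$ are excluded. The matrix sum is formed once per epoch, one column at a time. An iteration therefore costs $O(D)$ rounds on average, with messages of $O(m)$ numbers.

**Theorem 2:** Under Assumptions 1–3, let $x(T)=\mathrm{col}\{x_i(T)\}$ be generated by Algorithm 2.

1) If (1) has a KKT pair, then almost surely all $x_i(T)$ converge to a common optimal solution.

2) For Lebesgue-almost every $(u,c)$ for which (1) is feasible, there is an optimal solution $x^*$ such that, almost surely, for all sufficiently large $T$,
$$\|x(T)-\mathbf 1_n\otimes x^*\|\le T^{-\theta T}. \tag{5}$$

3) Let $\sigma,\delta\in(0,1]$ and $\rho\ge1$. Let $u$ and $c/L$ be independent with law $\mathcal N(0,\sigma^2I)$. With probability at least $1-\delta$, either (1) is not $\rho$-bounded, or (5) holds for all
$$T\ge\big(N\rho/(\sigma\delta)\big)^{C(\theta)},$$
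where $C(\theta)$ depends only on $\theta$.

*Remark 1:* For almost every feasible perturbation, accuracy $\epsilon$ is reached within
$$\Big(\frac1\theta+o(1)\Big)\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}$$
iterations. By Theorems 1 and 2, the infimum of the leading constants that can be guaranteed is exactly $2$.

*Remark 2:* The rate in [1] holds for every instance satisfying its assumptions, and it needs only neighbor mixing. Algorithm 2 needs network sums and local $m\times m$ matrices, and we claim no rate on the exceptional null set. In (5), $x^*$ solves the perturbed problem. The algorithm does not need to know $\sigma$, $\rho$, or $\delta$.

*Remark 3:* The rate analysis uses only Lemma 1. It therefore also applies to $G(y)=b$ for any firmly nonexpansive $G$ on $\mathbb R^N$ and almost every $b$ in its range, with $N$ evaluations to form each $B$.

## IV. Illustrative Example

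We give an analytical illustration in place of a simulation. Suppose that the feasible set of (1) contains a ball with center $x_o$ and radius $d_o$, as in [1]. Then $\langle\lambda_i,x^*-x_o\rangle\ge d_o\|\lambda_i\|$, so

$$d_o\sum_i\|\lambda_i\|\le\Big\|\sum_i\nabla F_i(x^*)\Big\|\,\|x^*-x_o\|.$$

Thus $\rho$ is controlled by $\|u\|$, $d_o$, and bounds on the sets and gradients.

In particular, one absolute constant $\rho$ serves for all problems (3) with $\|u_i\|,\|c_i\|\le1/100$. On this family, and for almost every such perturbation, Algorithm 2 attains any prescribed exponent below $1/2$. No algorithm guarantees an exponent above $1/2$, and in particular none guarantees quadratic convergence.

## V. Conclusion

For smooth convex costs and arbitrary compact convex local sets, superlinear distributed convergence is possible for almost every feasible perturbation, and the threshold exponent is $1/2$. We did not optimize the polynomial in Theorem 2. Whether the same rate can be attained with $O(m)$ memory per agent remains open.

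## Appendix

Lemma 2 bounds the distance to the solution by the residual. Lemma 3 shows that the nonlinearity accumulated over $T$ levels is $O(\sqrt{T\ln T})$. For Theorem 2, every new epoch is charged to this quantity. For Theorem 1, we vary a coefficient that no projection has yet revealed.

### A. Technical Lemmas

**Lemma 1:** The map $R$ is firmly nonexpansive. Its zeros are the points $z^*=\mathrm{col}\{x^*+\lambda_i/L\}$ given by KKT pairs, and $p_i(z_i^*)=x^*$. If $G$ denotes (4) for $u=c=0$, then

$$R(z)=G(z-u)-b,\qquad b=\tfrac12\big(\Pi c/L-(I-\Pi)u\big). \tag{6}$$

*Proof:* Let $\Delta$ denote differences between two arguments, and put $r=2R$ and $g=\mathrm{col}\{\nabla F_i(p_i)\}/L$. We have

$$\langle\Delta p,\Delta z-\Delta p\rangle\ge0,\qquad \langle\Pi\Delta q,\Delta q-\Pi\Delta q\rangle=0,\qquad \langle\Delta p,\Delta g\rangle\ge\|\Delta g\|^2.$$

Add the first two relations and substitute $\Pi\Delta q=\Delta p-\Delta r$. This gives

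$$\langle\Delta r,\Delta z\rangle\ge\|\Delta r\|^2+\langle\Delta p-\Delta r,\Delta g\rangle\ge\tfrac34\|\Delta r\|^2,$$

which implies the first claim.

Next, $R(z)=0$ means that all $p_i$ equal one point $x^*$ and that the normal vectors $\lambda_i=L(z_i-x^*)$ satisfy $\sum_i(\lambda_i+\nabla F_i(x^*))=0$. Finally, (6) follows from $P_{\mathcal X_i+u_i}(z_i)=u_i+P_{\mathcal X_i}(z_i-u_i)$. □

The next lemma quantifies a consequence of [11]. Its proof follows the idea behind the bounded variation of monotone maps [21].

**Lemma 2:** Let $G$ be continuous and monotone on $\mathbb R^N$, let $b\sim\mathcal N(0,\sigma^2I/4)$, and put $K=CN^4\rho/(\sigma\delta)$ with $C$ sufficiently large. With probability at least $1-\delta$,

$$\|y-y^*\|\le K\|G(y)-b\|\quad\text{whenever }\|y\|,\|y^*\|\le5\rho\text{ and }G(y^*)=b. \tag{7}$$

*Proof:* Multiplying $G$ and $b$ by $2/\sigma$, assume that $b$ is standard Gaussian. Let $Z$ be the inverse of the sum of $G$ and the normal cone of the ball of radius $5\rho$. Then $Z$ is maximal monotone, everywhere defined, bounded by $5\rho$, and single-valued almost everywhere [21], [22]. Moreover, $y\in Z(G(y))$ when $\|y\|\le5\rho$. Define

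$$M_{kl}(b)=\sup_{t\in\mathbb Q,\ 0<|t|\le1}\frac{|Z_k(b+te_l)-Z_k(b)|}{|t|}.$$

We claim that $\Pr(M_{kl}>\beta)\le C\rho/\beta$ for all $\beta>0$.

By mollification and Fatou's lemma, it suffices to treat a smooth monotone $Z$ with bounded derivatives. Take a coordinate plane containing the directions $k,l$, and freeze the other coordinates. The two corresponding components of $Z$ form a monotone planar map $V$. Let $S\succeq0$ be the symmetric part of $DV$, and let $a$ be the off-diagonal entry of its skew part. Then $\det DV=\det S+a^2\ge a^2$.

Put $\zeta(s,t)=e^{-|s|-|t|}$. Since $\det DV=\partial_1(V_1\partial_2V_2)-\partial_2(V_1\partial_1V_2)$, integration by parts gives

$$\int\zeta\operatorname{tr}S\le C\rho,\qquad\int\zeta a^2\le C\rho\int\zeta(\operatorname{tr}S+|a|).$$

By Cauchy–Schwarz, $\int\zeta a^2\le C\rho^2$, and hence $\int\zeta\|DV\|_F\le C\rho$.

On each unit interval in direction $l$, the one-dimensional maximal inequality bounds the measure of $\{M_{kl}>\beta\}$ by $C\beta^{-1}\int|\partial_lZ_k|$, integrated over the tripled interval. The planar Gaussian density is at most $C\zeta$, and $\zeta$ varies by a bounded factor on tripled intervals. Summing and integrating proves the claim.

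Thus, with probability at least $1-\delta$, all $M_{kl}\le\beta:=CN^2\rho/\delta$. Put $v=y-y^*$ and $d=\|G(y)-b\|$. Choose $l$ and a sign with $\pm v_l\ge\|v\|/\sqrt N$. Monotonicity of $Z$ between $G(y)$ and $b\pm te_l$ gives, for rational $t\in(0,1]$,

$$\|v\|(t/\sqrt N-d)\le\sqrt N\beta\,t(t+d).$$

If $2\sqrt Nd<1$, let $t\downarrow2\sqrt Nd$ to obtain $\|v\|\le6N^{3/2}\beta d$, dividing first by $t$ when $d=0$. Otherwise, $\|v\|\le10\rho\le20\sqrt N\rho d$. Undoing the scaling proves (7). □

**Lemma 3:** Let $G$ be 1-Lipschitz on $\mathbb R^N$ and $K\ge1$. Let $y^*$ be a random vector with $\|y^*\|\le2\rho$ and density $\mu\le\delta^{-1}\sigma^{-N}$. Suppose that $\|G(y)-G(y^*)\|\ge\|y-y^*\|/K$ whenever $\|y-y^*\|\le1$. Put $\Gamma=N\ln(10N\rho/(\sigma\delta))$.

Then there are matrices $J_j$ and numbers $\omega_j\ge\eta_j^2$, $j\ge1$, which are functions of $y^*$, with the following properties.

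a) If $\|a-y^*\|\le2h_j$ and $y=a+\sqrt Nh_j\xi$, then
$$\mathbb E_\xi\|G(y)-G(y^*)-J_j(y-y^*)\|\le\omega_jh_j.$$

b) $\|J_{j+1}-J_j\|\le\omega_j$, and $\|J_jv\|\ge1/K-3\omega_j$ for all unit vectors $v$.

c) $\mathbb E\sum_{j\le T}\omega_j\le CN^2\sqrt{\Gamma T\ln(T+1)}$ for all $T\ge1$.

*Proof: Step 1 (energy estimate).* Let $H_s\phi(y)=\mathbb E\phi(y+\sqrt s\xi)$, so that $\partial_sH_s=\frac12\Delta H_s$, where $\Delta$ is now the Laplacian. Put $\mu_s=H_s\mu$, $W_s=DH_sG$, and

$$Q(s)=\int\|D^2H_sG\|_F^2\,\mu_s,\qquad\mathcal I(s)=\int\frac{\|\nabla\mu_s\|^2}{\mu_s}.$$

The differential entropy of $\mu_s$ lies between $\ln(\delta\sigma^N)$ and $\frac N2\ln\big(2\pi e(4\rho^2/N+s)\big)$. By de Bruijn's identity [23], its derivative is $\mathcal I(s)/2$. Hence $\int_0^N\mathcal I\le2\Gamma$.

For $s>0$, $W_s$ has bounded derivatives and $\mu_s$ has Gaussian decay. Since $\|W_s\|_F^2\le N$, integration by parts gives

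$$\begin{aligned}
\frac d{ds}\int\|W_s\|_F^2\,\mu_s&=-Q-2\sum_k\int\langle W_s,\partial_kW_s\rangle\,\partial_k\mu_s\\
&\le-Q+2\sqrt{NQ\mathcal I}\le-\tfrac12Q+2N\mathcal I .
\end{aligned}$$

The differentiated quantity lies in $[0,N]$, so $\int_0^N(Q+\mathcal I)\le12N\Gamma$. Define

$$A_j=\int_{Nh_{j+2}^2/2}^{3Nh_j^2}\sqrt{\frac{Q(s)+\mathcal I(s)}{s}}\,ds .$$

Each $s$ belongs to at most three of these ranges. By Cauchy–Schwarz,

$$\sum_{j\le T}A_j\le3\sqrt{12N\Gamma\ln(2/h_{T+2}^2)}\le C\sqrt{N\Gamma T\ln(T+1)}. \tag{8}$$

By averaging, choose a deterministic $t_j\in[(N+1)h_j^2,(N+2)h_j^2]$ with $\sqrt{Q(t_j)/t_j}\le A_j/h_j^2$. Set $J_j=W_{2t_j}(y^*)$.

*Step 2 (changes between levels).* Gaussian integration by parts gives

$$\Delta H_s\phi(y)=(s/2)^{-1/2}\,\mathbb E\sum_k\xi_k\,\partial_kH_{s/2}\phi\big(y+\sqrt{s/2}\,\xi\big).$$

Apply this to $\phi=DG$ and to $\phi=\mu$. Using Cauchy–Schwarz and integrating in $s$, we obtain

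$$\mathbb E\|J_{j+1}-J_j\|\le\sqrt NA_j,\qquad\|\mu_{t_j}-\mu_{t_{j+2}}\|_{L^1}\le\sqrt NA_j. \tag{9}$$

Let $0\le\phi\le2N$ be $(2/h_j)$-Lipschitz. Compare $\mu_{t_j}$ with $\mu_{t_{j+2}}$ by (9), and $\mu_{t_{j+2}}$ with $\mu$ by the Lipschitz bound. This yields

$$\mathbb E\phi(y^*+\sqrt{t_j}\xi)\le\mathbb E\phi(y^*)+4N\eta_j^2+2N^{3/2}A_j. \tag{10}$$

*Step 3 (affine approximation).* Jensen's inequality gives $\mathbb E\|D^2H_sG(y^*)\|_F^2\le Q(s/2)$. Also, $\|H_sG-G\|\le\sqrt{Ns}$ everywhere. For $t\in\{t_j,2t_j\}$, the heat equation therefore gives

$$\mathbb E\|(H_tG-G)(y^*)\|\le\sqrt{Nt_{j+2}}+\frac{\sqrt N}2\int_{t_{j+2}}^t\sqrt{Q(s/2)}\,ds\le2Nh_j(\eta_j^2+A_j). \tag{11}$$

Let $Y=y^*+\sqrt{t_j}\xi$, and define

$$E_j(y)=\|G(y)-G(y^*)-J_j(y-y^*)\|/h_j.$$

At $y=Y$, the vector inside this norm is the sum of

$$(G-H_{t_j}G)(Y),\qquad H_{t_j}G(Y)-H_{2t_j}G(y^*)-\sqrt{t_j}J_j\xi,\qquad(H_{2t_j}G-G)(y^*).$$

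The first term is bounded by (10) with $\phi=\|G-H_{t_j}G\|/h_j$, followed by (11). The third is bounded by (11). For the second, two applications of the Gaussian Poincaré inequality bound its mean square by $t_j^2Q(t_j)\le(3N)^3h_j^2A_j^2$. Consequently,

$$\mathbb EE_j(Y)\le CN^{3/2}(A_j+\eta_j^2). \tag{12}$$

Now put

$$\psi_j(y)=\max\Big\{0,\ \frac1K-\min_{\|v\|=1}\frac{\|G(y+h_jv)-G(y)\|}{h_j}\Big\}.$$

This function vanishes at $y^*$ and is admissible in (10). Thus (12) also holds for $\psi_j$.

*Step 4 (conclusion).* Define

$$\omega_j=\eta_j^2+\|J_{j+1}-J_j\|+e^3\,\mathbb E_\xi[E_j(Y)+\psi_j(Y)].$$

Since $\theta\ge1/4$, we have $\sum_{j\le T}\eta_j^2\le\sqrt T$. Hence c) follows from (8), (9), and (12).

For $\|a-y^*\|\le2h_j$, the ratio of the densities of $\mathcal N(a,Nh_j^2I)$ and $\mathcal N(y^*,t_jI)$ is at most

$$\Big(\frac{t_j}{Nh_j^2}\Big)^{N/2}\exp\frac{\|a-y^*\|^2}{2(t_j-Nh_j^2)}\le e^3.$$

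This proves a). Finally, for any unit $v$ and any $y$,

$$\|J_jv\|\ge1/K-\psi_j(y)-E_j(y)-E_j(y+h_jv).$$

Averaging over $y=y^*+\sqrt Nh_j\xi$ and using the same density bound proves b). □

### B. Proof of Theorem 1

*Step 1 (the construction).* Fix the coefficients. On each unit interval, the partial products in (2) form a martingale with second moments at most $\prod_k(1+a_k^2)$. They converge almost everywhere and in $L^2$. The martingale $\sum_ka_k\sum_I\varepsilon_I\chi_I$ also converges almost everywhere. Together with $\sum a_k^2<\infty$, this shows that $\varrho>0$ almost everywhere.

The factors of levels $k,k+1,\dots$ preserve the mass and barycenter on each interval of level $k$. Hence $\gamma(s)=s^2/2$ and $\gamma'(s)=s$ at multiples of $1/4$. In particular, $0\le g_i\le2$ and $|g_i'|\le3$ on $[-1,1]$.

On an interval $I$ of level $k$, write $\varrho=(1+a_k\varepsilon_I\chi_I)\varrho^\circ$. The density $\varrho^\circ$ does not depend on $\varepsilon_I$, and $\frac23\varrho\le\varrho^\circ\le2\varrho$. It gives the four quarters equal masses, with barycenters at their centers. Call the endpoints and midpoint of $I$ its *nodes*. Changing $\varepsilon_I$ by $\Delta\varepsilon$ has two consequences.

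- (P1) The functions $\gamma$ and $\gamma'$ are unchanged outside the interior of $I$.
- (P2) For $s\in I$, the magnitude of the change in $\gamma'(s)$ is $a_k|\Delta\varepsilon|$ times the $\varrho^\circ$-mass between $s$ and the nearest node.

*Step 2 (the solution).* Up to a constant, the total cost is $\|x-o\|^2$, where $o=(0,-1,-1)+(u_1+u_2+c_1+c_2)/2$. Let $v_i$ and $s_0$ be the first coordinates of $u_i$ and $o$. After eliminating $y_1,y_2$, the first coordinate $s^*$ of $x^*$ is the root of the strictly increasing function

$$\Phi(s)=s-s_0+\sum_{i=1}^2\hat g_i(s)\hat g_i'(s),\qquad\hat g_i(s)=g_i(s-v_i)+\beta_i .$$

Here $\beta_i\in[0.97,1.03]$ does not depend on the first coordinates of the perturbations. The root lies in $[-0.02,0.36]$, and the box constraints are inactive.

Shift agent $i$'s two densities and their intervals by $v_i$ and $v_i+1/3$, respectively. Let $\mathcal G_M$ be the event that all four densities have averages in $[1/M,M]$ on every interval of length at most $1$ containing $s^*$.

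The function $\Phi+s_0$ is absolutely continuous, so it maps null sets to null sets. Varying $s_0$ through $c_1$ shows that, for almost every $(u,c)$, the point $s^*$ is a Lebesgue point with positive value for all four densities. Then $\mathcal G_M$ holds for some integer $M$.

*Step 3 (progress in one iteration).* Draw all coefficients independently and uniformly from $[-1,1]$. Fix $(u,c)$, $M$, and the algorithm's seed.

At time $t$, mark the first coordinates of the two projections returned in iteration $t$ and of the output $x_1(t-1)$. Let $d_t$ be the minimum of $1/(432M^2)$ and the distances from $s^*$ to all points marked by time $t$. When $d_t>0$, define $k=k_t$ by $4\cdot4^{-k}<d_t\le16\cdot4^{-k}$. We claim that, for $0<\kappa\le1$,

$$\Pr\big(\mathcal G_M,\ d_t>0,\ d_{t+1}\le\kappa a_{k_t}4^{-k_t}\big)\le CM^2\kappa. \tag{13}$$

On this event, one of the three newly marked points, say $s'$, is within $\kappa a_k4^{-k}$ of $s^*$. Suppose it comes from agent 1's projection or from the output. The remaining case is symmetric.

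The level-$k$ nodes of agent 2's two grids are at least $4^{-k}/6$ apart. Hence $s^*$ lies in a level-$k$ interval $I$ of one of these grids, at distance at least $4^{-k}/12$ from its nodes. For a fixed $I$ of level $k$, let $\mathcal E_I$ be the event that $\mathcal G_M$ holds, $k_t=k$, $s^*$ is so located in $I$, and $|s'-s^*|\le\kappa a_k4^{-k}$.

Freeze all coefficients except $\varepsilon_I$, and suppose that $\mathcal E_I$ occurs for one value of $\varepsilon_I$. No projection returned by time $t$ has its first coordinate in $I$. By (P1), varying $\varepsilon_I$ leaves the sets unchanged near these projections. By convexity, it leaves the projections themselves unchanged. By induction, the first $t$ iterations, and therefore $s'$, do not depend on $\varepsilon_I$.

The values of $\Phi$ at the endpoints of $I$ are also unchanged, so $s^*$ stays in $I$. Thus, for every value of $\varepsilon_I$, the event

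$$\mathcal E_I'=\{s^*\in I,\ 3\cdot4^{-k}<d_t\le17\cdot4^{-k}\}$$

occurs.

Suppose that two values of $\varepsilon_I$ produce $\mathcal E_I$, with functions $\Phi,\tilde\Phi$ and roots $s^*,\tilde s^*$. By (P2) and $\mathcal G_M$, the changes at $s^*$ satisfy

$$|\Delta\hat g_2'|\ge\frac{a_k4^{-k}|\Delta\varepsilon|}{18M},\qquad|\Delta\hat g_2|\le2Ma_k16^{-k}|\Delta\varepsilon|.$$

Since $\hat g_2\ge1/2$, $|\hat g_2'|\le3$, and $4^{-k}\le1/(432M^2)$, it follows that

$$|\tilde\Phi(s^*)|\ge\frac{a_k4^{-k}|\Delta\varepsilon|}{72M}.$$

On the other hand, $\mathcal G_M$ for the second value gives

$$|\tilde\Phi(s^*)|\le CM|s^*-\tilde s^*|\le CM\kappa a_k4^{-k}.$$

Therefore $|\Delta\varepsilon|\le CM^2\kappa$. By Fubini's theorem, $\Pr(\mathcal E_I)\le CM^2\kappa\Pr(\mathcal E_I')$. At most eight events $\mathcal E_I'$ occur at once, so summing over $I$ proves (13).

*Step 4 (accumulated progress).* By (13) and induction, all $d_t$ are almost surely positive on $\mathcal G_M$. On that event, put $X_t=\ln^+(a_{k_t}4^{-k_t}/d_{t+1})$, and put $X_t=0$ elsewhere. Then $\Pr(X_t>r)\le CM^2e^{-r}$.

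Hence the averages $T^{-1}\sum_{t<T}X_t$ have bounded second moments. Apply Chebyshev's inequality at $T=2^i$ with threshold $i^{3/4}$. The Borel–Cantelli lemma and monotonicity of the sums give $\sum_{t<T}X_t=o(T\ln T)$ almost surely.

The sequence $\ell_t=\ln(1/d_t)$ is nondecreasing, $k_t\le\ell_t+2$, and

$$\ell_{t+1}\le\ell_t+\ln16+\ln(1/a_{k_t})+X_t.$$

Unless $\ell_T$ is bounded, summation gives

$$\ell_T\le(\tfrac12+o(1))\,T\ln\ell_T+o(T\ln T).$$

This first implies $\ell_T=O(T\ln T)$, and then $\ell_T\le(\frac12+o(1))T\ln T$. Since $\|x_1(T)-x^*\|\ge d_{T+1}$, the asserted bound holds almost surely on every $\mathcal G_M$.

By Step 2 and Fubini's theorem over the coefficients, perturbations, and seed, almost every choice of coefficients has the required property. □

### C. Proof of Theorem 2

*Step 1 (safeguards and part 1).* For any zero $z^*$ of $R$, Lemma 1 gives

$$\|w-R(w)-z^*\|^2\le\|w-z^*\|^2-\|R(w)\|^2. \tag{14}$$

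Thus every call of Algorithm 1 terminates, and $j\to\infty$. Since $I-R$ is nonexpansive, Algorithm 1 never increases the residual. The tests in Algorithm 2 then ensure

$$\|R(w)\|\le h_{j-2}\ \ (j\ge2),\qquad\|w-z^*\|\le\|z^*\|+\sum_{l\ge0}h_l\le\|z^*\|+2. \tag{15}$$

The increases of $\|w-z^*\|$ are summable, so this distance converges for each zero $z^*$. By (15), $w$ has a cluster point that is a zero. Hence $w$ converges to that zero, which proves part 1.

*Step 2 (the random solution).* We next prove part 3. In (6), $b\sim\mathcal N(0,\sigma^2I/4)$. Let $\mathcal G$ be the event that (1) is $\rho$-bounded and (7) holds. If $\Pr(\mathcal G)\le\delta$, then the assertion fails with probability at most $2\delta$. Otherwise, condition on $\mathcal G$, and let $y^*=z^*-u$, where $\|z^*\|\le\rho$.

We have $\|y^*\|\le2\rho$ and $G(y^*)=b$. The density of $b$ is at most $\sigma^{-N}$, and a 1-Lipschitz map does not increase Lebesgue measure. Hence the conditional density of $y^*$ is at most $\delta^{-1}\sigma^{-N}$, and Lemma 3 applies.

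By (15), $\|w-u\|\le5\rho$ throughout. Thus

$$\|w-z^*\|\le K\|R(w)\|. \tag{16}$$

By (14)–(16), a call of Algorithm 1 at level $j$ takes at most $CK^2\ln(K\rho(j+2))$ iterations.

*Step 3 (why an epoch ends).* Fix $(u,c)\in\mathcal G$ and put

$$\Lambda_j=4N\ln(j+2),\qquad\nu_j=\frac{\eta_j}{26K\sqrt N\Lambda_j}.$$

A probe at level $j$ has the form $z=a+\sqrt Nh_j\xi$. Call it *centered* if $\|a-z^*\|\le h_j$. Call a centered probe *unlucky* if $\|z-z^*\|>\Lambda_jh_j$, or if

$$\|R(z')-J_j(z'-z^*)\|>\nu_jh_j\quad\text{for some }z'\in\{z,z+h_je_1,\dots,z+h_je_N\}.$$

By Gaussian concentration, Lemma 3a), and Markov's inequality, a centered probe is unlucky with conditional probability at most $(j+1)^{-2}+(N+1)\omega_j/\nu_j$. At most two probes are drawn at each level. Also, $\omega_j/\nu_j\ge26\eta_j\ge6/(j+1)$. The number $U_j$ of unlucky probes at level $j$ therefore satisfies

$$\mathbb E[U_j\mid u,c]\le CN\omega_j/\nu_j. \tag{17}$$

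Consider an epoch that starts at level $i$ and fails its test at level $k>i$. We claim that at least one of the following holds:

- $k>2i$;
- $\sum_{j=i}^{k-1}\omega_j/\nu_j>1$;
- the epoch contains an unlucky probe.

Suppose that none holds. For $i\le j<k$, we have $\eta_j^2\le\omega_j\le\nu_j$, so

$$\eta_j\le1/(26K\sqrt N\Lambda_j). \tag{18}$$

Since $\nu_j$ is decreasing and $k\le2i$, we also have $\|J_j-J_i\|\le\nu_i\le3\nu_j$.

The first probe is centered, because $\|w-z^*\|\le Kh_{i+1}\le h_i$. It is not unlucky, and $\tau\le\nu_i$, so $\|B-J_i\|\le(2\sqrt N+1)\nu_i$. Together with Lemma 3b), this gives

$$\|B-J_j\|\le12\sqrt N\nu_j,\qquad\|B^{-1}\|\le2K\qquad(i\le j<k).$$

If the probe $z$ at level $j<k$ is centered, then

$$\|z-B^{-1}R(z)-z^*\|\le2K\big(12\sqrt N\nu_j\Lambda_j+\nu_j\big)h_j\le h_{j+1}.$$

By induction, every probe of the epoch is centered. By (18), the last probe and the current $w$ satisfy

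$$\|R(z)\|\le\|z-z^*\|\le\Lambda_kh_k\le h_{k-1}/2,\qquad\|w-z^*\|\le\Lambda_{k-1}h_{k-1}\le h_{k-2}/2.$$

Both tests at level $k$ therefore pass. This contradiction proves the claim.

*Step 4 (counting epochs).* Among epochs ending by level $j$, at most $\log_2j\le\sum_{l\le j}\omega_l/\nu_l$ satisfy the first alternative. Hence the total number of epochs ending by level $j$ is at most

$$\sum_{l\le j}\Big(\frac{2\omega_l}{\nu_l}+U_l\Big)\le X\,(j+1)^{\theta+1/2}\ln^3(j+2),$$

where

$$X=\sum_{l\ge1}\frac{2\omega_l/\nu_l+U_l}{(l+1)^{\theta+1/2}\ln^3(l+2)}.$$

Use (17), and apply Lemma 3c) on each block $2^{r-1}\le l<2^r$. This gives

$$\mathbb E[X\mid\mathcal G]\le CKN^{5/2}\sum_{l\ge1}\frac{\mathbb E[\omega_l\mid\mathcal G]}{\sqrt{l+1}\,\ln^2(l+2)}\le CKN^{9/2}\sqrt\Gamma\sum_{r\ge1}r^{-3/2}.$$

Thus $X\le CKN^{9/2}\sqrt\Gamma/\delta$, except with conditional probability at most $\delta$.

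*Step 5 (the rate).* Let $j\le T$ be the level after $T$ iterations. Each increase of the level takes one iteration. Each epoch additionally takes one call of Algorithm 1 and at most $m+2$ iterations. By Steps 2 and 4,

$$T-j\le P\,T^{\theta+1/2}\ln^4(T+2),\qquad P=\big(N\rho/(\sigma\delta)\big)^C. \tag{19}$$

Since $T!\ge(T/e)^T$, we have $h_T\le2^{-T}T^{-\theta T}$. For $j\ge2$, nonexpansiveness of the projections, (15), and (16) yield

$$\|x(T)-\mathbf 1_n\otimes x^*\|\le Kh_{j-2}\le K(4T)^{T-j+2}\,2^{-T}\,T^{-\theta T}.$$

Because $\theta+1/2<1$, (19) shows that $j\ge2$ and $K(4T)^{T-j+2}\le2^T$ for all $T\ge(N\rho/(\sigma\delta))^{C(\theta)}$. The total failure probability is at most $2\delta$. Replacing $\delta$ by $\delta/2$ proves part 3.

Finally, the feasible translations form the convex set $\operatorname{range}\Pi-\prod_i\mathcal X_i$, whose boundary is null. For $u$ in its interior,

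$$0\in\operatorname{int}\Big(\operatorname{range}\Pi-\prod_i(\mathcal X_i+u_i)\Big).$$

Under this condition, the normal cone of the intersection of these two convex sets is the sum of their normal cones [22]. A minimizer exists by compactness, so a KKT pair exists, and (1) is $\rho$-bounded for some integer $\rho$.

Apply part 3 with $\sigma=1$, each integer $\rho$, and $\delta\downarrow0$. Since Gaussian and Lebesgue measure have the same null sets, part 2 follows. □
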